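\documentclass[acmsmall,nonacm]{acmart}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Pb{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fhat}{\widehat F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\sD}{\mathsf D}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{How Many Restarts Is the Data Worth? A Square-Root Law for Data Outsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An organization that can afford only $L$ runs of a non-convex solver may send $n$ of its records to a computing facility and ask for $L$ initial points.
Existing theory gives a sufficient $n$ that does not depend on $L$.
We determine how the two resources trade against each other.
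For smooth losses on the $d$-dimensional ball, the minimax excess risk of the best initial point is of order $\sqrt{d/n}\,L^{-2/d}$.
It is attained by minimizing the empirical risk plus a randomly centered quadratic penalty.
Gibbs sampling does not attain it at any temperature.
We then show that this rate is the extreme case of a general law.
Let $N$ be the least number of cells into which the parameter set can be cut so that $n$ records suffice to optimize within each cell.
Then $N$ initial points are always enough, and order $N$ are needed if only the increments of the noise are controlled.
Smoothness lowers the number to about $\sqrt N$.
No Gaussian noise, in any dimension, lowers the exponent below $1/2$.
\end{abstract}

\keywords{Non-convex optimization, initialization, minimax rates, generic chaining}

\maketitle

\section{Introduction}
Training a non-convex model usually means running a local solver several times and keeping the best result. Each run uses the full data set, so an organization with little computing power can afford only a limited number of runs. An outside facility may have power to spare, but the organization may be willing to show it only a small part of the data.

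Chen, Dong and Tong \cite{CDT} proposed a division of labor for this situation. The goal is to minimize a risk $F(\theta)=\E[f(\theta,X)]$, and the work has two phases.
\begin{itemize}
\item {\em Exploration:} The facility receives $n$ records, forms the empirical risk $\Fhat_n$, and returns initial points $\theta_1,\ldots,\theta_L$.
\item {\em Exploitation:} The organization runs its solver $\cT$ on $F$ from each of these points.
\end{itemize}
They asked which task the facility should be given and how much data it needs. Their procedures sample from the Gibbs distribution $\pi_\beta\propto\exp(-\beta\Fhat_n)$. If the global minimum beats its competitors by a gap $\alpha$, their guarantee requires $n$ of order at least $d/\alpha^2$, whatever the value of $L$.

With that much data, the facility can single out the best basin by itself, and one initial point is enough. An organization that wants to share less must pay with more restarts, and it needs to know the price. This leads to two questions:
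1) For a given $n$, how many restarts are necessary?
2) Which exploration task achieves that number?

{\bf Our contribution.}
First, we answer both questions for smooth losses on the unit ball. The facility should draw random {\em anchors} $y_i$ and return
\[
\theta_i\in\operatorname*{argmin}_\theta\ \Fhat_n(\theta)+\lambda\|\theta-y_i\|^2,\qquad \lambda\asymp\tau\sqrt{d/n},
\]
where $\tau$ is the noise level. With no condition on $F$ beyond continuity, the best of these points has excess risk of order at most
\begin{equation}\label{eq:law}
\tau\sqrt{d/n}\cdot L^{-2/d}
\end{equation}
(Theorem \ref{thm:anchor}). If only two derivatives of the noise are controlled, $d$ under the root becomes $d+\log\log(3L)$. The rate \eqref{eq:law} is optimal up to a universal constant. This remains so for Morse landscapes when gradient descent is run from every point (Theorem \ref{thm:lower}). Thus, for $n\gtrsim d$, the amount of data to outsource is
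\[
n\asymp\frac{\tau^2d}{\alpha^2\,L^{4/d}} .
\]
Gibbs sampling does not achieve this trade-off. On a simple test function, no temperature improves on random start by more than a factor of three, while anchoring gains a factor of order $n^{d/4}$ (Section \ref{sec:test}).

Second, we find the trade-off for an arbitrary finite parameter set. Let $N$ be the least number of cells in a partition whose cells all have chaining complexity at most $\alpha\sqrt n$. Let $L^*$ be the least number of initial points that achieves excess risk $\alpha$. Up to constant factors in $\alpha$, we prove that for {\em every} Gaussian noise and every fixed $\epsilon>0$,
\begin{equation}\label{eq:sqrt}
N^{1/(2+\epsilon)}\ \lesssim\ L^*\ \le\ N .
\end{equation}
The constants depend on neither the dimension nor the noise (Theorem \ref{thm:sqrt} and Corollary \ref{cor:sqrt}). On every metric space, the upper end is the minimax answer when only the increments of the noise are bounded (Theorem \ref{thm:strat}). On the ball, $N$ grows like $(\alpha\sqrt n)^{-d}$, so anchoring reaches the lower end. Smoothness therefore buys a square root, and no other covariance structure buys a better exponent.

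{\bf Related literature.}
The closest work is \cite{CDT}, which builds on the landscape theory of Mei, Bai and Montanari \cite{MBM}. It gives sufficient conditions and no lower bounds. Zhang and Zhang \cite{ZZ} trade samples against the quality of one initial point in low-rank recovery. Kontoyiannis and Meyn \cite{KM} study restarts and temperature when the objective is known exactly. Without side information, $L^{-2/d}$ is the classical rate for minimizing a twice differentiable function from $L$ evaluations \cite{NY}. Its prefactor is the curvature of $F$, which \eqref{eq:law} replaces by the statistical error.

List estimation \cite{ZGSR,Mer} also scores the best of $L$ candidates. For squared error in the Gaussian location model, its rate is of order $(d/n)L^{-2/d}$. That loss is one fixed quadratic, whereas our landscape is arbitrary. For a single output and a linear objective, Yang and Yuan \cite[Proposition 2.1]{YY} identify the minimax regret with the Gaussian width. Our contribution is the dependence on $L$.

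Randomly centered penalties are known tools for approximate posterior sampling \cite{Kit,PLB}, and proximal steps have been used in global optimization \cite{LMV}. The geometry behind our analysis of them is that of Minty's parametrization \cite{Min} and of polytope approximation \cite{Dud,BI,AHV}. Our lower bounds use the second moment method \cite{IS}, signals hidden along a path of a tree \cite{ACHZ}, and Talagrand's theory of chaining and separated trees \cite{Tal}. The lower bound in \eqref{eq:sqrt} combines entropic optimal transport \cite{PC} with Fathi's transport form of the Santal\'o inequality \cite{Fat}. It is related in spirit to the duality of metric entropy \cite{AMS}.

{\bf Notations.}
The letters $c,C$, with or without numerical subscripts, denote positive universal constants, and $\lesssim$, $\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\cB_r(\theta)$, $\cB_r^\circ(\theta)$ for closed and open balls. For a random variable $Z$, $\|Z\|_{\psi_1}=\inf\{t>0:\E e^{|Z|/t}\le2\}$. Entropy and mutual information are $H$ and $I$, in natural logarithms. The relative entropy of $\nu$ with respect to the standard Gaussian law is $\Ent(\nu)$.

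\section{Methodology}
Let $\theta^*$ minimize $F$ over $\Theta$, and put $F^*=F(\theta^*)$. The outsourced records $X_1,\ldots,X_n$ are independent copies of $X$, and $\Fhat_n(\theta)=\frac1n\sum_i f(\theta,X_i)$. We call
\[
\zeta(\theta,x)=f(\theta,x)-F(\theta)
\]
the {\em noise}. An {\em $(n,L)$-scheme} is any rule, possibly randomized, that maps $f$ and the $n$ records to $L$ points of $\Theta$. Its computation is not restricted.

Two of our lower bounds cover a stronger protocol. An {\em interactive $(n,L)$-scheme} works with an unlimited i.i.d.\ database. In any order, and adaptively, it may release $n$ records of its choice and make $L$ probes. A probe at $\theta$ returns the values at $\theta$ of $F$ and of every $f(\cdot,X_i)$ in the database. When $\Theta$ is a ball, it returns all their derivatives too. The scheme then outputs one point.

\paragraph{Procedure with the anchoring approach}
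Let $\Theta$ be the unit ball of $\R^d$. Near $\theta^*$, the error $\Fhat_n-F$ consists of a constant, a tilt and a second-order remainder. The constant is harmless. A quadratic penalty dominates the remainder, and moving the center of the penalty cancels the tilt. The facility knows neither $\theta^*$ nor the tilt, which together have $2d$ coordinates. However, the right center is a single point of $\R^d$, and Algorithm \ref{alg:anchor} guesses it.

\begin{algorithm}
\caption{Anchored Initial Point Selection}\label{alg:anchor}
\begin{algorithmic}
\STATE {\bf Input:} Records $X_1,\ldots,X_n$, penalty $\lambda>0$, number of points $L$.
\STATE {\bf Anchoring:} Draw $y_1,\ldots,y_L$ independently and uniformly from $\cB_2(0)$.
\STATE {\bf Optimization:} Let $\theta_i$ minimize $\Fhat_n(\theta)+\lambda\|\theta-y_i\|^2$ over $\Theta$.
\STATE {\bf Output:} Initial points $\theta_1,\ldots,\theta_L$.
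\end{algorithmic}
\end{algorithm}

Like $\pi_\beta$, this procedure interpolates between empirical risk minimization ($\lambda\to0$) and a random start ($\lambda\to\infty$). The difference is that $\pi_\beta$ can only shrink the whole of $\Fhat_n$, signal and error alike, whereas an anchor can cancel the error.

\paragraph{Procedure with the stratification approach}
Without smoothness there is no tilt to cancel. The facility can still confine its comparisons to points whose errors are close, as in Algorithm \ref{alg:strat}.

\begin{algorithm}
\caption{Stratified Initial Point Selection}\label{alg:strat}
\begin{algorithmic}
\STATE {\bf Input:} Records $X_1,\ldots,X_n$, a partition $A_1,\ldots,A_L$ of $\Theta$ fixed in advance.
\STATE {\bf Optimization:} Let $\theta_i$ minimize $\Fhat_n$ over $A_i$.
\STATE {\bf Output:} Initial points $\theta_1,\ldots,\theta_L$.
\end{algorithmic}
\end{algorithm}

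\section{Theoretical guarantee on the number of restarts}

\paragraph{Conditions on the noise.}
Until Section \ref{sec:general}, $\Theta$ is the unit ball of $\R^d$ and $F$ is continuous.

\begin{assumption}\label{a:smooth}
The noise is twice continuously differentiable in $\theta$. For all $\theta\in\Theta$ and unit vectors $v$, the variables $\la v,\nabla\zeta(\theta,X)\ra$ and $\la v,\nabla^2\zeta(\theta,X)v\ra$ are centered and have $\psi_1$-norm at most $\tau$.
\end{assumption}

Up to renaming $\tau$, this follows from items (2) and (3) of Assumption 4 in \cite{CDT}. The next condition is optional and only removes an iterated logarithm.

\begin{assumption}\label{a:third}
For all $\theta,\theta'\in\Theta$ and unit vectors $v$,
\[
\big\|\la v,(\nabla^2\zeta(\theta,X)-\nabla^2\zeta(\theta',X))v\ra\big\|_{\psi_1}\le\tau\|\theta-\theta'\|.
\]
\end{assumption}

To pass from a small excess risk to the global minimum itself, we use the basin and gap conditions of \cite{CDT}.

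\begin{assumption}\label{a:gap}
The solver $\cT$ converges to $\theta^*$ from every point of $\cB_r(\theta^*)$, and $F-F^*\ge\alpha$ outside this ball.
\end{assumption}

All proofs are in Appendix \ref{sec:proof}.

\subsection{Performance of the anchoring approach}
Write $h=\Fhat_n-F$ and $R(\theta)=h(\theta)-h(\theta^*)-\la\nabla h(\theta^*),\theta-\theta^*\ra$. The following deterministic lemma identifies the right anchor. It also shows that the cost of missing it is quadratic in the distance.

\begin{lemma}\label{lem:anchor}
Suppose $R(\theta)\ge-\frac\lambda2(\|\theta-\theta^*\|^2+s^2)$ on $\Theta$. Let $y^*=\theta^*+\nabla h(\theta^*)/(2\lambda)$. If $\|y-y^*\|\le s$, then every minimizer $\theta$ of $\Fhat_n+\lambda\|\cdot-y\|^2$ over $\Theta$ satisfies
\[
F(\theta)-F^*+\tfrac\lambda4\|\theta-\theta^*\|^2\le\tfrac92\lambda s^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:anchor}
Consider Algorithm \ref{alg:anchor} under Assumption \ref{a:smooth}. For $\rho\in(0,1)$, let
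\[
\kappa=d+\log(1/\rho)+\log\log(3L),
\]
where the last term is omitted if Assumption \ref{a:third} holds. Suppose $n\ge\kappa$ and $\lambda\ge\lambda_n:=C_0\tau\sqrt{\kappa/n}$. Then, with probability at least $1-\rho$, some output $\theta_i$ satisfies
\[
F(\theta_i)-F^*+\frac\lambda4\|\theta_i-\theta^*\|^2\le72\,\lambda\Big(\frac{\log(2/\rho)}{L}\Big)^{2/d}.
\]
\end{theorem}

Each term on the left gives a way to enter the basin of $\theta^*$.

\begin{corollary}\label{cor:anchor}
If Assumption \ref{a:gap} also holds, then $\cT$ finds $\theta^*$ from one of the outputs with probability at least $1-\rho$, provided that
\[
L\ge\log(2/\rho)\Big(17\min\big\{1/r,\ \sqrt{\lambda/\alpha}\big\}\Big)^d .
\]
\end{corollary}

The first term in the minimum is the rate of random start. For $\lambda=\lambda_n$, the second gives $(C\tau^2\kappa/(n\alpha^2))^{d/4}$ restarts, however narrow the basin is.

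The proof also gives three extensions. The feasible set may be any closed subset of the ball. An additive error in solving the anchored problems is simply added to the bound. Finally, the outsourced records may be biased, a case left open in \cite{CDT}. If their risk is $F+b$, where $\|\nabla b\|,\|\nabla^2b\|\le b_0$, and their noise satisfies the same assumptions, then the theorem holds for $\lambda\ge\lambda_n+b_0$. So restarts compensate for bias as well as for sampling error.

\subsection{Optimality of the anchoring approach}
Following \cite{MBM}, we call $F$ {\em strongly Morse} if its gradient is bounded away from zero on $\partial\Theta$, and its Hessian eigenvalues are bounded away from zero wherever the gradient is small. By {\em gradient descent} we mean the unconstrained iteration with a constant step size of at most $1/\sup_{\R^d}\|\nabla^2F\|$.

\begin{theorem}\label{thm:lower}
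Let $d,n,L\ge1$ and $\tau>0$. In each part below there are a smooth loss on $\R^d$ and a finite family of data distributions with the stated properties, where $\alpha=c\tau\sqrt{d/n}\,L^{-2/d}$.
\begin{enumerate}
\item[(a)] The noise is Gaussian and linear in $\theta$, every $F$ is strongly Morse, and Assumptions \ref{a:smooth}--\ref{a:gap} hold for gradient descent with gap $\alpha$. For every $(n,L)$-scheme, some member of the family has the following property. With probability at least $1/2$, all iterates of gradient descent from all $L$ points have excess risk at least $\alpha$.
\item[(b)] Assumption \ref{a:smooth} holds. For every interactive $(n,L)$-scheme, there is a member of the family under which the output has excess risk at least $\alpha$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Take $\rho=1/4$ and $n\ge Cd$. Under Assumptions \ref{a:smooth} and \ref{a:third}, Theorems \ref{thm:anchor} and \ref{thm:lower}(a) match up to a universal constant for all $d$ and $L$. The noise in (a) is linear, so further smoothness of the noise does not help. Under Assumption \ref{a:smooth} alone, the bounds match whenever $\log L\le e^d$. In that class, part (b) shows that neither interaction nor the selection of records improves the rate.

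\subsection{Extension to general noise: the square-root law}\label{sec:general}
Now let $(\Theta,\sD)$ be any finite metric space, such as the parameters of a model stored in finite precision. No constant below depends on $|\Theta|$.

\begin{assumption}\label{a:metric}
For all $\theta,\theta'\in\Theta$ and $u\in\R$,
\[
\E\exp\big(u[\zeta(\theta,X)-\zeta(\theta',X)]\big)\le\exp\big(u^2\sD(\theta,\theta')^2/2\big).
\]
\end{assumption}

For $A\subseteq\Theta$, define the chaining functional
\[
\gamma(A)=\min_{(T_k)}\ \max_{\theta\in A}\ \sum_{k\ge0}2^{k/2}\sD(\theta,T_k),
\]
where $T_k\subseteq\Theta$, $|T_0|=1$ and $|T_k|\le2^{2^k}$. It is monotone in $A$ and is at most Talagrand's $\gamma_2(A,\sD)$. Put
\[
\Gamma_L=\min_{\Theta=A_1\cup\cdots\cup A_L}\ \max_i\gamma(A_i),\qquad N(w)=\min\{L:\Gamma_L\le w\}.
\]
By monotonicity, the minimum defining $\Gamma_L$ is attained by a partition into at most $L$ cells.

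\begin{theorem}\label{thm:strat}
Let $(\Theta,\sD)$ be a finite metric space, and let $n,L\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:metric}, Algorithm \ref{alg:strat} with an optimal partition satisfies, with probability at least $1-\rho$,
\[
\min_iF(\theta_i)-F^*\le C\,\Gamma_L\sqrt{\log(2/\rho)/n}.
\]
\item[(b)] There are a loss and a finite family of data distributions satisfying Assumption \ref{a:metric} such that every interactive $(n,L)$-scheme, under some member of the family, has excess risk at least $c\,\Gamma_{60L}/\sqrt n$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

At confidence $3/4$, the minimax number of points for accuracy $\alpha$ therefore lies between $N(C\alpha\sqrt n)/60$ and $N(c\alpha\sqrt n)$.

Part (b) uses the worst noise that the metric allows. A particular noise can be much easier. On a fine net of the ball with linear Gaussian noise and fixed $d$, $N(w)$ is of order $w^{-d}$, while anchoring needs only order $w^{-d/2}$ points at accuracy $w/\sqrt n$. One might hope for larger savings from other correlation structures, especially in high dimension. The next theorem rules this out.

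\begin{theorem}\label{thm:sqrt}
Fix any centered Gaussian process $(\zeta(\theta))_{\theta\in\Theta}$ on a finite set, and define $\Gamma$ through its canonical distance $\sD(\theta,\theta')=\|\zeta(\theta)-\zeta(\theta')\|_{L^2}$. Let $\epsilon\in(0,1]$, $n,L\ge1$ and $M=\lceil(3L)^{2+\epsilon}\rceil$. There are a loss and a family of data distributions, all with exactly this noise law, such that every $(n,L)$-scheme satisfies, under some member of the family,
\[
\Pb\Big(\min_iF(\theta_i)-F^*\ge c\,\epsilon^3\,\frac{\Gamma_M}{\sqrt n}\Big)\ge\frac{\epsilon}{13}.
\]
\end{theorem}

\begin{corollary}[Square-root law]\label{cor:sqrt}
Fix a Gaussian noise and $\epsilon\in(0,1]$. Let $L^*$ be the least $L$ for which some $(n,L)$-scheme returns a point of excess risk below $\alpha$, with probability at least $1-\epsilon/14$, on every problem with this noise. Then
\[
\tfrac14\,N\big(C_\epsilon\,\alpha\sqrt n\big)^{1/(2+\epsilon)}\ \le\ L^*\ \le\ N\big(c_\epsilon\,\alpha\sqrt n\big),
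\]
where $c_\epsilon$ and $C_\epsilon$ depend only on $\epsilon$.
\end{corollary}

Neither exponent can be improved. The example of the ball gives $1/2$. For independent standard noise at $K$ points and fixed $\alpha\sqrt n$, both $N$ and $L^*$ are of order $K$, by Lemma \ref{lem:hide} with one-point blocks.

The exponent $1/2$ arises as follows. We construct a landscape on $M$ separated points, and let $J$ be the information that a random tilt carries about a near-optimal point. A successful list must have about $e^J$ entries. Given the tilt, the point retains entropy $\log M-J$. The Santal\'o inequality shows that this remaining entropy is itself at most about $J$. Hence $J$ is at least about $\frac12\log M$.

\section{Comparison on a Nonconvex Test Function}\label{sec:test}
We compare anchoring, Gibbs sampling and random start on a Rastrigin-type function. The comparison is analytic and involves no simulation. Fix a smooth radial bump $\omega:\R^d\to[0,1]$ with $\omega(0)=1$ that vanishes outside the open unit ball. We choose it so that its gradient and Hessian are bounded independently of $d$. For a period $\ell>0$, let
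\begin{equation}\label{eq:crate}
W(\theta)=\sum_{j=1}^d\big(1-\cos(2\pi[\theta]_j/\ell)\big),
\end{equation}
where $[\theta]_j$ is the $j$-th coordinate. With $C$ large enough, consider
\[
f(\theta,x)=C\alpha W(\theta)-\alpha\,\omega(8\theta/\ell)+\la x,\theta\ra,\qquad X\sim\cN(0,\tau^2I_d/4).
\]
The risk has a well at every point of $\ell\Z^d$, and the well at the origin is deeper than the others by $\alpha$. Assumptions \ref{a:smooth}--\ref{a:gap} hold with $r=\ell/8$.

\begin{proposition}\label{prop:gibbs}
The attraction region of $\theta^*=0$ under gradient descent is $Q=(-\ell/2,\ell/2)^d$. Let $\ell\sqrt d\le\delta<1/3$, and let $\pi_\beta\propto\exp(-\beta\Fhat_n)$ on $\Theta$. With probability at least $1-\big(4\alpha\sqrt{n/d}/(\delta\tau)\big)^d$,
\[
\sup_{\beta\ge0}\pi_\beta(Q)\le2(1-3\delta)^{-d}\,\pi_0(Q).
\]
In particular, for $\delta=1/(20d)$ the right side is at most $3\pi_0(Q)$.
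\end{proposition}

Fix $d$ and take $\alpha=\tau\ell^2$, so that the curvature of $F$ stays bounded as $\ell\to0$. For $1\ll n\ll\ell^{-4}$, the orders of the required numbers of restarts are as follows.
\begin{center}
\begin{tabular}{ccc}
Random start & Gibbs sampling, best $\beta$ & Anchoring\\ \hline
$\ell^{-d}$ & $\ell^{-d}$ & at most $\ell^{-d}\,n^{-d/4}$
\end{tabular}
\end{center}
Throughout this range, Gibbs sampling gains at most a constant factor from the data. The range extends up to the sample size at which a single start suffices.

\section{Conclusion, Limitations, Future Works}
Data and restarts can be exchanged at a rate set by the geometry of the noise. One initial point per cell always suffices. For Gaussian noise, about the square root of that number is always necessary, and for smooth losses random anchors achieve the square root.

The results have four limitations.
1) We do not restrict the computation of the facility, and each anchored problem is a global optimization problem.
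2) The bounds are minimax. In particular, \eqref{eq:law} says that saving a large factor in data takes exponentially many restarts in $d$ in the worst case. The basin radius and Morse constants in Theorem \ref{thm:lower}(a) depend on the parameters of the theorem, and classes in which they are fixed can be easier.
3) Theorem \ref{thm:sqrt} scores the listed points themselves and does not cover interactive schemes. We do not know whether its $\epsilon$ can be removed, or which functional of the covariance locates $L^*$ between $\sqrt N$ and $N$.
4) We do not know whether the term $\log\log(3L)$ is needed under Assumption \ref{a:smooth} alone.

\begin{thebibliography}{99}
\bibitem{AHV} P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. {\em J. ACM} 51, 2004.
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. {\em Ann. Statist.} 36, 2008.
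\bibitem{AMS} S. Artstein, V. Milman, and S. J. Szarek. Duality of metric entropy. {\em Ann. of Math.} 159, 2004.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. {\em Siberian Math. J.} 16, 1975.
\bibitem{CDT} Y. Chen, J. Dong, and X. T. Tong. Can we do better than random start? The power of data outsourcing. arXiv:2205.08098, 2022.
\bibitem{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. {\em J. Approx. Theory} 10, 1974.
\bibitem{Fat} M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. {\em Electron. Commun. Probab.} 23, 2018.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Kit} P. K. Kitanidis. Quasi-linear geostatistical theory for inversing. {\em Water Resour. Res.} 31, 1995.
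\bibitem{KM} I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.
\bibitem{LMV} G. Lauga, C. Molinari, and S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364, 2026.
\bibitem{MBM} S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. {\em Ann. Statist.} 46, 2018.
\bibitem{Mer} N. Merhav. Lower bounds for list estimation. arXiv:2612.38721, 2026.
\bibitem{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. {\em Duke Math. J.} 29, 1962.
\bibitem{Nel} E. Nelson. The free Markoff field. {\em J. Funct. Anal.} 12, 1973.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PLB} T. Pearce, F. Leibfried, and A. Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. {\em AISTATS}, 2020.
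\bibitem{PC} G. Peyr\'e and M. Cuturi. Computational optimal transport. {\em Found. Trends Mach. Learn.} 11, 2019.
\bibitem{Tal} M. Talagrand. {\em Upper and Lower Bounds for Stochastic Processes}, second edition. Springer, 2021.
\bibitem{YY} H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
\bibitem{ZZ} G. Zhang and R. Y. Zhang. How many samples is a good initial point worth in low-rank matrix recovery? arXiv:2006.06915, 2020.
\bibitem{ZGSR} N. Zlatanov, A. Gohari, F. Shahrivari, and M. Rudakov. List estimation. arXiv:2603.25280, 2026.
\end{thebibliography}

\appendix
\section{Technical verifications}\label{sec:proof}

\subsection{Performance analysis of the anchoring approach}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
Put $z=\theta-\theta^*$ and $u=y-y^*$. By the definition of $y^*$,
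\[
\lambda\|\theta-y\|^2-\lambda\|\theta^*-y\|^2=\lambda\|z\|^2-\la\nabla h(\theta^*),z\ra-2\lambda\la u,z\ra .
\]
The penalized objective is no larger at $\theta$ than at $\theta^*$, so
\[
0\ge F(\theta)-F^*+R(\theta)+\lambda\|z\|^2-2\lambda\la u,z\ra .
\]
Now use the lower bound on $R$ and the inequality $2\la u,z\ra\le\|z\|^2/4+4s^2$.
\end{proof}

We need a standard chaining estimate.

\begin{lemma}\label{lem:chain}
Let $u_0\in K\subseteq\cB_t(u_0)\subset\R^k$. Let $Z_1,\ldots,Z_n$ be i.i.d.\ centered continuous processes on $K$ with $Z_i(u_0)=0$ and $\|Z_i(u)-Z_i(u')\|_{\psi_1}\le a\|u-u'\|$. For $x\ge0$, with probability at least $1-e^{-x}$,
\[
\sup_{u\in K}\Big|\frac1n\sum_iZ_i(u)\Big|\le Cat\Big(\sqrt{\frac{k+x}n}+\frac{k+x}n\Big).
\]
\end{lemma}
\begin{proof}
For $j\ge1$, take a $2^{-j}t$-net of $K$ with at most $8^{jk}$ points. Let the net at level $0$ be $\{u_0\}$. Link each point at level $j$ to a nearest point at level $j-1$, and put $x_j=x+4jk$. By Bernstein's inequality, the averaged increment along a link exceeds $Ca2^{-j}t(\sqrt{x_j/n}+x_j/n)$ with probability at most $2e^{-x_j}$. These probabilities add up, over all links, to at most $e^{-x}$. Summing the increments over $j$ gives the claim.
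\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anchor} and Corollary \ref{cor:anchor}]
Let $s=4\min\{1,(\log(2/\rho)/L)^{1/d}\}$, so that $s\ge2/L$. We first show that, with probability at least $1-\rho/2$,
\begin{equation}\label{eq:good}
\|\nabla h(\theta^*)\|\le\lambda_n\quad\text{and}\quad |R(\theta)|\le\tfrac{\lambda_n}2\big(\|\theta-\theta^*\|^2+s^2\big)\ \text{ on }\Theta .
\end{equation}
The first bound holds with probability at least $1-\rho/4$, by Lemma \ref{lem:chain} applied to $v\mapsto\la v,\nabla\zeta(\theta^*,X_i)\ra$.

For the second, polarization gives $\|\la u,\nabla^2\zeta(\theta,X)v\ra\|_{\psi_1}\le\tau\|u\|\|v\|$. Let $Z_i$ be the remainder of the first-order Taylor expansion of $\zeta(\cdot,X_i)$ at $\theta^*$, so that $R=\frac1n\sum_iZ_i$. With $\theta_a=\theta'+a(\theta-\theta')$,
\[
Z_i(\theta)-Z_i(\theta')=\int_0^1\!\!\int_0^1\big\la\theta-\theta',\,\nabla^2\zeta\big(\theta^*+b(\theta_a-\theta^*),X_i\big)(\theta_a-\theta^*)\big\ra\,db\,da .
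\]
On $\Theta\cap\cB_t(\theta^*)$, this has $\psi_1$-norm at most $\tau t\|\theta-\theta'\|$. Apply Lemma \ref{lem:chain} at the radii $t=s,2s,4s,\ldots$, stopping at the first that is at least $2$. There are at most $2+\log_2L$ radii, so we take $x=\log(4(2+\log_2L)/\rho)\le C\kappa$. Since $n\ge\kappa$, with probability at least $1-\rho/4$ we have $|R|\le C\tau t^2\sqrt{\kappa/n}$ on each of these balls. Every $\theta$ lies in one with $t\le2\max\{\|\theta-\theta^*\|,s\}$. This proves \eqref{eq:good} for $C_0$ large.

Under Assumption \ref{a:third}, apply Lemma \ref{lem:chain} just once, to $(\theta,v)\mapsto\la v,\nabla^2\zeta(\theta,X_i)v\ra$ on $\Theta\times\Theta$. Its increments have $\psi_1$-norm at most $\tau\|\theta-\theta'\|+2\tau\|v-v'\|$. We obtain $\sup_\Theta\|\nabla^2h\|\le\lambda_n$, and hence \eqref{eq:good}, without the iterated logarithm.

On the event \eqref{eq:good}, $\|y^*\|\le3/2$. The set $y^*+\frac s4(\cB_2(0)-y^*)$ lies in both $\cB_2(0)$ and $\cB_s(y^*)$. So each anchor falls in $\cB_s(y^*)$ with probability at least $(s/4)^d$, and all $L$ anchors miss it with probability at most $\rho/2$. Lemma \ref{lem:anchor} now gives the theorem.

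For $L$ as in the corollary, the bound of the theorem is at most $\frac{72}{289}\max\{\lambda r^2,\alpha\}$. Hence $\|\theta_i-\theta^*\|\le r$ or $F(\theta_i)-F^*<\alpha$. In either case $\theta_i\in\cB_r(\theta^*)$.
\end{proof}

\subsection{Lower bounds for smooth losses}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
{\em The landscapes.} Let $s=L^{-1/d}/50$, and choose $\ell\le s/(4\sqrt d)$ with $\ell^2$ irrational. A maximal $2s$-separated subset of $\cB_{1/2}(0)$ has at least $(4s)^{-d}\ge4e^dL$ points. Round them to $\ell\Z^d$. This gives an $s$-separated set $P\subset\cB_{3/4}(0)$ of the same size. Put $a=\frac\tau2\sqrt{d/n}$, $\alpha=as^2/32$ and $r=\ell/8$. With $W$ from \eqref{eq:crate} and a large number $B$, define
\[
f(\theta,x)=BW(\theta)+\frac a2\|\theta\|^2-\alpha\sum_{q\in P}\omega\Big(\frac{\theta-q}r\Big)-\la x,\theta\ra .
\]
Under $\Pb_p$, for $p\in P$, let $X\sim\cN(ap,\tau^2I_d/4)$. Assumptions \ref{a:smooth} and \ref{a:third} hold. The risk is minimized at $p$, and
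\[
F(\theta)-F^*=BW(\theta)+\frac a2\|\theta-p\|^2+\alpha\Big(1-\sum_{q\in P}\omega\Big(\frac{\theta-q}r\Big)\Big).
\]
All three terms are nonnegative. The second is at least $\alpha$ when $\|\theta-p\|\ge s/4$. The third equals $\alpha$ when $r\le\|\theta-p\|\le s/4$. So the gap outside $\cB_r(p)$ is at least $\alpha$.

As $B\to\infty$, $F/B\to W$ in $C^2(\cB_2(0))$. The critical points of $W$ are nondegenerate and form the lattice $\frac\ell2\Z^d$, which misses the unit sphere. Also, $W$ is strongly convex on $\cB_r(p)$. For large $B$, then, $F$ is strongly Morse and is strongly convex on $\cB_r(p)$. Thus Assumption \ref{a:gap} holds.

{\em Gradient descent stays near its start.} Enlarge $B$ so that all partial derivatives of $F-BW$ are at most $2\pi B/\ell$ in absolute value on $\cB_2(0)$. At lattice points far from $P$, the Hessian of $F$ exceeds $B(2\pi/\ell)^2I_d$. So the step size $\eta$ satisfies $\eta B(2\pi/\ell)^2\le1$, and the map
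\[
u\mapsto u-\eta(2\pi B/\ell)\sin(2\pi u/\ell)
\]
is nondecreasing. Suppose an iterate lies in $\cB_2(0)$ and its $j$-th coordinate is at most some $b\in\ell(\Z+\frac14)$. Then the next iterate has $j$-th coordinate at most $b-\eta(2\pi B/\ell)+\eta(2\pi B/\ell)=b$. Lower bounds in $\ell(\Z-\frac14)$ are preserved in the same way. By induction, a run started in $\Theta$ moves by at most $\ell$ in each coordinate, and so by at most $s/4$ in norm.

{\em The list misses $p$.} Let $E_p$ be the event that some initial point lies in $\cB^\circ_{s/2}(p)$. Outside $E_p$, all iterates have excess risk at least $\alpha$ under $\Pb_p$. Let $\Pb_\circ$ be the law under which the records have mean zero. The likelihood ratio of $\Pb_p$ to $\Pb_\circ$ has second moment $\exp(4na^2\|p\|^2/\tau^2)\le e^d$. By the Cauchy--Schwarz inequality,
\[
\sum_{p\in P}\Pb_p(E_p)^2\le e^d\sum_{p\in P}\Pb_\circ(E_p)\le e^dL\le|P|/4 .
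\]
Hence $\Pb_p(E_p)\le1/2$ for some $p$.
\end{proof}

The next lemma handles interaction. Let a finite set of coordinates be split into blocks $V_j$, and let the records be i.i.d.\ $\cN(\mu/\sqrt n,I)$. To {\em open} a block is to learn its coordinates in $\mu$ and in all records.

\begin{lemma}\label{lem:hide}
For each $j$, let $\nu_j$ be a finitely supported law of vectors that vanish outside $V_j$. Put $\chi_j=\E\exp\la\mu,\mu'\ra$, where $\mu,\mu'$ are independent with law $\nu_j$. Suppose $\sum_j1/\chi_j\ge8L$. Consider any procedure that adaptively releases at most $n$ records and opens at most $L+1$ blocks. Then there are $j$ and $\mu\in\operatorname{supp}\nu_j$ under which it opens $V_j$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Let $E_j$ be the event that $V_j$ is opened. Let $\Pb_j$ be the law with $\mu\sim\nu_j$, and $\Pb_\circ$ the law with $\mu=0$. Stop the procedure when it asks to open $V_j$. Until then, it sees $V_j$-coordinates only in released records. Given $\mu$, these coordinates are independent of everything else, so we may generate them in the order of release. Thus $E_j$ is determined by $n$ Gaussian vectors on $V_j$ and by independent variables that have the same law under $\Pb_j$ and $\Pb_\circ$. The likelihood ratio of the $n$ vectors has second moment $\chi_j$, so $\Pb_j(E_j)^2\le\chi_j\Pb_\circ(E_j)$. Therefore $\sum_j\Pb_j(E_j)^2/\chi_j\le L+1\le2L$, and $\Pb_j(E_j)\le1/2$ for some $j$. Some $\mu$ in the support of $\nu_j$ satisfies the same bound.
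\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $s=L^{-1/d}/100$, and take a $2s$-separated set $P\subset\cB_{1/2}(0)$ with $|P|\ge(4s)^{-d}\ge8e^dL$. For $x\in\R^P$, put
\[
f(\theta,x)=-c\tau s^2\sum_{q\in P}x_q\,\omega\big((\theta-q)/s\big).
\]
At most one bump is active at each $\theta$, so Assumption \ref{a:smooth} holds for small $c$. Use one block for each $p\in P$, with $\mu$ equal to $\sqrt d$ times the $p$-th basis vector. Then $\chi_p=e^d$. The risk equals $-c\tau s^2\sqrt{d/n}$ at $p$ and vanishes outside $\cB^\circ_s(p)$. A probe is answered by opening the block whose bump contains it, if there is one. Treat the output as one more probe and apply Lemma \ref{lem:hide}.
\end{proof}

\subsection{Performance analysis of the stratification approach}

\begin{proof}[Proof of Theorem \ref{thm:strat}(a)]
If $\theta^*\in A_i$, then $F(\theta_i)-F^*\le h(\theta^*)-h(\theta_i)$, where $h=\Fhat_n-F$. The increments of $h$ are sub-Gaussian for the metric $\sD/\sqrt n$. By the generic chaining bound \cite[Chapter 2]{Tal}, the oscillation of $h$ on $A_i$ is at most $C\gamma(A_i)\sqrt{\log(2/\rho)/n}$ with probability at least $1-\rho$.
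\end{proof}

For part (b), we use the following consequence of Talagrand's partitioning theorem \cite[Theorem 2.9.1, with $r=128$]{Tal}. Let $\Phi$ be a nonnegative monotone function on the nonempty subsets of a finite metric space $A$. Suppose that
\begin{equation}\label{eq:growth}
\Phi\Big(\bigcup_{i\le m}H_i\Big)\ge\frac a2\sqrt{\log m}+\min_i\Phi(H_i)
\end{equation}
whenever $m\ge4$, the points $t_1,\ldots,t_m$ are $a$-separated, and $\emptyset\ne H_i\subseteq\cB_{a/64}(t_i)$. Then $\gamma_2(A,\sD)\le C(\Phi(A)+\diam A)$.

The next lemma hides a well inside any ball of large complexity.

\begin{lemma}\label{lem:tree}
Let $z\in\Theta$ and $\Delta>0$. There are finitely many functions $\varphi_u\ge0$ that vanish outside $\cB_{17\Delta}(z)$, and a finitely supported law $\nu$ of vectors $(\mu_u)$, such that:
\begin{enumerate}
\item[(i)] $\sum_u|\varphi_u(\theta)-\varphi_u(\theta')|\le4\sD(\theta,\theta')$ for all $\theta,\theta'$;
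\item[(ii)] $\E\exp\la\mu,\mu'\ra\le2e$ for independent $\mu,\mu'\sim\nu$;
\item[(iii)] $\max_\theta\sum_u\mu_u\varphi_u(\theta)\ge c\max\{\Delta,\gamma(\cB_\Delta(z))\}$ for every $\mu\in\operatorname{supp}\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider finite rooted trees whose nodes $v$ carry nonempty sets $A_v\subseteq\Theta$. Each internal node has $m_v\ge4$ children and a scale $a_v>0$. The sets of its children lie in $A_v$, are at mutual distance at least $a_v$, and have diameter at most $a_v/16$. The {\em score} of a tree is the minimum, over root-to-leaf paths, of $\sum a_v\sqrt{\log m_v}$ over the internal nodes of the path. Let $\Phi(A)$ be the supremum of the scores of trees whose root set lies in $A$. Joining trees in the sets $H_i$ under a new root of scale $a/2$ proves \eqref{eq:growth}. Hence some tree in $\cB_\Delta(z)$ has a score $S$ with $\gamma(\cB_\Delta(z))\le C(S+\Delta)$. Fix this tree.

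Put $b_u=32\Delta$ if $u$ is the root, and $b_u=a_v$ if $u$ is a child of $v$. Then $\diam A_u\le b_u/16$. Consequently $b_{u'}\le b_u/16$ for every child $u'$ of $u$. Define
\[
\varphi_u(\theta)=\min\big\{b_u/4,\ (b_u/2-\sD(\theta,A_u))_+\big\}.
\]
Siblings have disjoint supports. The support of a child of $u$ lies within $b_u/32$ of $A_u$, where $\varphi_u=b_u/4$. So the nodes that are active at a point form a chain starting at the root, and all supports lie in $\cB_{17\Delta}(z)$.

To prove (i), let $u$ be the first node on the chain of $\theta$ with $\varphi_u(\theta)\ne\varphi_u(\theta')$, if there is one. It contributes at most $\sD(\theta,\theta')$. If the chain continues below $u$, then $\sD(\theta,A_u)\le b_u/32$ and $\sD(\theta',A_u)>b_u/4$, so $\sD(\theta,\theta')\ge7b_u/32$. The later nodes then contribute at most $\sum_{k\ge1}16^{-k}b_u/4\le\sD(\theta,\theta')$. The same bounds hold on the chain of $\theta'$, and no other node contributes.

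To draw $\mu$, walk from the root to a leaf, choosing each child uniformly. Put $\mu_u=1$ at the root, $\mu_u=\sqrt{(\log m_v)/2}$ at the chosen child $u$ of $v$, and $\mu_u=0$ off the path. At a point of the leaf set, $\sum_u\mu_u\varphi_u\ge8\Delta+S/(4\sqrt2)$. This proves (iii).

Let $\pi(u)$ be the probability that the path visits $u$. If $u$ is the last common node of two independent paths, then $\exp\la\mu,\mu'\ra=e\,\pi(u)^{-1/2}$. At depth $k$ we have $\pi(u)\le4^{-k}$, and these probabilities sum to at most one. Thus
\[
\E\exp\la\mu,\mu'\ra\le e\sum_u\pi(u)^{3/2}\le e\sum_{k\ge0}2^{-k}=2e. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strat}(b)]
Fix $w>0$. We show that either there is a hard family with excess risk $cw/\sqrt n$, or $\Gamma_{60L}\le C_1w$. Taking $w=\Gamma_{60L}/(2C_1)$ then proves the theorem; if $\Gamma_{60L}=0$ there is nothing to prove.

For $t\in\Theta$, let $\Delta(t)=\min\{w,\ \inf\{r:\gamma(\cB_r(t))>w\}\}$. Since $\Theta$ is finite,
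\begin{equation}\label{eq:radius}
\Delta(t)>0,\qquad\gamma\big(\cB^\circ_{\Delta(t)}(t)\big)\le w,\qquad\max\big\{\Delta(t),\gamma(\cB_{\Delta(t)}(t))\big\}\ge w .
\end{equation}
We make two greedy selections.

First, scan the points by decreasing $\Delta$, and keep $t$ if $\cB^\circ_{\Delta(t)/2}(t)$ misses the balls already kept. This gives centers $t_i$ with radii $\Delta_i=\Delta(t_i)$. The balls $\cB^\circ_{\Delta_i/2}(t_i)$ are disjoint, and the balls $\cB^\circ_{\Delta_i}(t_i)$ cover $\Theta$. Put $p_i=\exp(-w^2/\Delta_i^2)\le1/e$.

Second, scan the points by increasing $\Delta$, and keep $z$ if $\cB_{17\Delta(z)}(z)$ misses the balls already kept in this scan. This gives centers $z_j$ whose balls are disjoint. Every $t$ lies within $34\Delta(t)$ of some $z_j$.

{\em Case 1: $\sum_ip_i\ge8L$.} Use one block for each $i$. It has the single function $\varphi_i=(\Delta_i/2-\sD(\cdot,t_i))_+$ and the coefficient $\mu_i=w/\Delta_i$, so $\chi_i=1/p_i$.

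{\em Case 2: there are at least $44L$ centers $z_j$.} Use one block for each $j$, given by Lemma \ref{lem:tree} at $z_j$ with radius $\Delta(z_j)$. Then $\sum_j1/\chi_j\ge44L/(2e)\ge8L$.

In both cases, let $f(\theta,x)=-\frac18\sum_ux_u\varphi_u(\theta)$, summed over all blocks, with records as in Lemma \ref{lem:hide}. Different blocks have disjoint supports, so an increment involves at most two blocks. Hence Assumption \ref{a:metric} holds. Under the prior of a block, $F$ vanishes outside the support of that block, and $F^*\le-cw/\sqrt n$. In Case 2 the latter follows from \eqref{eq:radius} and Lemma \ref{lem:tree}(iii). Each probe, and the output, opens at most one block. Lemma \ref{lem:hide} gives the lower bound.

{\em Case 3: neither condition holds.} Assign each $t_i$ to a center $z_j$ within distance $34\Delta_i$. Split the indices assigned to each $z_j$ into groups of total weight $\sum p_i\le1$, all but at most one of weight at least $1/2$. There are at most $16L+44L=60L$ groups.

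Fix a group, with center $z$, and let $A$ be the union of its balls $\cB^\circ_{\Delta_i}(t_i)$. Let $(T^i_k)$ be optimal nets for these balls. Put $T_0=T_1=\{z\}$ and
\[
T_{k+2}=\{z\}\cup\bigcup\big\{T^i_k:\ i\text{ in the group},\ w^2/\Delta_i^2\le2^k\big\}.
\]
Each index in this union has $p_i\ge e^{-2^k}$. So $|T_{k+2}|\le1+(2e)^{2^k}\le2^{2^{k+2}}$. Let $\theta\in\cB^\circ_{\Delta_i}(t_i)$, and let $k_i\ge0$ be the least $k$ with $w^2/\Delta_i^2\le2^k$. Then $2^{k_i/2}\Delta_i\le\sqrt2\,w$, and by \eqref{eq:radius},
\[
\sum_k2^{k/2}\sD(\theta,T_k)\le35\Delta_i\sum_{k\le k_i+1}2^{k/2}+2\sum_{k\ge k_i}2^{k/2}\sD(\theta,T_k^i)\le C_1w .
\]
Thus $\gamma(A)\le C_1w$ for every group, and $\Gamma_{60L}\le C_1w$.
\end{proof}

\subsection{Proof of the square-root law}
We use three published results. Throughout, $G,G',Y$ denote standard Gaussian vectors in $\R^K$.
\begin{itemize}
\item {\em Majorizing measure theorem} \cite[Theorem 2.10.1]{Tal}. For finite $A\subset\R^K$, $\E\max_{t\in A}\la G,t\ra\ge c_0\gamma_2(A)$.
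\item {\em Hypercontractivity} \cite{Nel}. Let $P_\varrho k(y)=\E k(\varrho y+\sqrt{1-\varrho^2}\,G')$ for $\varrho\in[0,1]$. Then $\|P_\varrho k\|_p\le\|k\|_{1+\varrho^2(p-1)}$ for $p>1$, in the Gaussian $L^p$ norms.
\item {\em Symmetrized Talagrand inequality} \cite{Fat}. If $\nu,\nu'$ are probability measures on $\R^K$ and $\nu$ has mean zero, then their quadratic Wasserstein distance satisfies $W_2(\nu,\nu')^2\le2\Ent(\nu)+2\Ent(\nu')$.
\end{itemize}
For laws $\pi,\nu$ on $\R^K$, let $\mathsf C(\pi,\nu)$ be the supremum of $\E\la t-\E t,\,g-\E g\ra$ over couplings of $t\sim\pi$ and $g\sim\nu$. Note also that centering $\nu$ lowers $\Ent(\nu)$ by half the squared norm of its mean.

\begin{lemma}\label{lem:santalo}
Let $t\sim\pi$ take finitely many values and be independent of $G'$. If $\Ent(\nu)<\infty$ and $s>0$, then
\[
I(t;\,st+G')\le\Ent(\nu)+s\,\mathsf C(\pi,\nu).
\]
\end{lemma}
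\begin{proof}
We may center $\pi$ and $\nu$. Let $\nu'$ be the law of $st+G'$. The chain rule for relative entropy gives $\Ent(\nu')=\frac12s^2\E\|t\|^2-I(t;st+G')$. Any coupling of $g\sim\nu$ with $st+G'$ extends to a coupling of $g$ with $(t,G')$. Since $\E\la t,G'\ra=0$,
\[
\E\|st+G'-g\|^2=s^2\E\|t\|^2-2s\E\la t,g\ra+\E\|G'-g\|^2\ge s^2\E\|t\|^2-2s\,\mathsf C(\pi,\nu).
\]
So the right side is a lower bound for $W_2(\nu,\nu')^2$. Insert this bound and the formula for $\Ent(\nu')$ in the symmetrized Talagrand inequality. The terms $s^2\E\|t\|^2$ cancel, and the claim follows.
\end{proof}

The next lemma constructs the hard landscape.

\begin{lemma}\label{lem:half}
Let $A\subset\R^K$ consist of $M\ge9$ points at mutual distance at least $\Delta$. Let $\eta\in(0,1)$ and $b=8\sqrt{\log M}/(\eta\Delta)$. There is $U:A\to\R$ such that the functions
\[
k_t(g)=\frac{M\exp\big(b[\la g,t\ra-U(t)]\big)}{\sum_{t'\in A}\exp\big(b[\la g,t'\ra-U(t')]\big)}
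\]
satisfy $\E k_t(G)=1$ for every $t\in A$, and
\[
\E\max_{t\in A}\log k_t(G)\ge\big(\tfrac12-\eta\big)\log M-\tfrac12\log2 .
\]
\end{lemma}
\begin{proof}
{\em Step 1: the coupling.} On the hyperplane $\sum_tU(t)=0$, minimize $\E\log\sum_t\exp(b[\la G,t\ra-U(t)])$. This function is at least $-b\min_tU(t)$, so a minimizer exists. There all partial derivatives are equal, which means that $\E k_t(G)=1$ for every $t$.

Let $g_0$ be standard Gaussian. Given $g_0$, draw $t_0$ from $\pi_{g_0}(t)=k_t(g_0)/M$. Then $t_0$ is uniform on $A$. Given $t_0=t$, the law $\nu_t$ of $g_0$ has density $k_t$ with respect to the Gaussian law. Put $\Lambda(t,g)=\log k_t(g)\le\log M$ and
\[
J:=\E\Lambda(t_0,g_0)=\E\Ent(\nu_{t_0})=\log M-H(t_0\mid g_0).
\]
Since $J\le\E\max_t\Lambda(t,G)$, it suffices to bound $J$ from below.

{\em Step 2: the two conditional laws have small covariance.} Let $\bar t(g)$ and $\bar g(t)$ be the means of $\pi_g$ and $\nu_t$. The function $\Lambda(t,g)$ differs from $b\la t,g\ra$ by a function of $t$ plus a function of $g$. Hence
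\[
b\la t-t_0,g-g_0\ra=\Lambda(t,g)+\Lambda(t_0,g_0)-\Lambda(t,g_0)-\Lambda(t_0,g).
\]
Fix $(t_0,g_0)$, integrate over any coupling of $t\sim\pi_{g_0}$ and $g\sim\nu_{t_0}$, and use $\Lambda(t,g)\le\log M$. Subtracting the product of the means gives
\begin{align*}
b\,\mathsf C(\pi_{g_0},\nu_{t_0})\le{}&\log M+\Lambda(t_0,g_0)-\int\Lambda(t,g_0)\,\pi_{g_0}(dt)-\int\Lambda(t_0,g)\,\nu_{t_0}(dg)\\
&+b\big\la t_0-\bar t(g_0),\ \bar g(t_0)-g_0\big\ra .
\end{align*}
Each of the three terms containing $\Lambda$ has mean $J$. For the last term, $\E\la t_0-\bar t(g_0),g_0\ra=0$ by the definition of $\bar t$. Moreover $\nabla k_t(g)=b(t-\bar t(g))k_t(g)$, so Gaussian integration by parts gives
\[
\E\big[b(t_0-\bar t(g_0))\mid t_0=t\big]=\E\nabla k_t(G)=\E[G\,k_t(G)]=\bar g(t).
\]
The last term therefore has mean $\E\|\bar g(t_0)\|^2\le2\E\Ent(\nu_{t_0})=2J$. Altogether,
\begin{equation}\label{eq:cov}
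b\,\E\,\mathsf C(\pi_{g_0},\nu_{t_0})\le\log M+J\le2\log M .
\end{equation}

{\em Step 3: the remaining entropy is at most about $J$.} Let $s=\eta b=8\sqrt{\log M}/\Delta$, and let $G'$ be independent of $(t_0,g_0)$. Apply Lemma \ref{lem:santalo} to $\pi_{g_0}$ and $\nu_{t_0}$, and average. By \eqref{eq:cov},
\[
I(t_0;\,st_0+G'\mid g_0)\le J+2\eta\log M .
\]
Nearest-point decoding recovers $t_0$ from $st_0+G'$ with error probability at most $Me^{-s^2\Delta^2/8}=M^{-7}$. Fano's inequality then gives $H(t_0\mid st_0+G')\le\log2$. So the left side is at least $H(t_0\mid g_0)-\log2=\log M-J-\log2$. Hence $2J\ge(1-2\eta)\log M-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Represent each $\theta$ by a vector in $\R^K$, again written $\theta$, so that the noise has the law of $(\la G',\theta\ra)_\theta$. Then $\sD$ is the Euclidean distance. Let $w=\Gamma_M$, which we may assume positive, and put
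\[
\eta=\frac{\epsilon}{48},\qquad\sigma=\frac{\eta}{\sqrt n},\qquad\Delta=\frac{c_0w}{24\sqrt{\log M}} .
\]
We use the loss $f(\theta,x)=\sigma U(\theta)-\la x,\theta\ra$ and records $X\sim\cN(\sigma G,I_K)$. Here $G$ indexes the family and is given a standard Gaussian prior. For each $G$ the noise has the required law, and
\[
F(\theta)=\sigma\big(U(\theta)-\la G,\theta\ra\big).
\]
Let $Y$ be the sample mean, scaled to be standard Gaussian under the prior. Then $G=\varrho Y+\sqrt{1-\varrho^2}\,G'$, where $\varrho=\eta/\sqrt{1+\eta^2}\le\eta$, and $G'$ is independent of the records and of the randomization of the scheme.

We will choose a set $A\subseteq\Theta$, the values of $U$ on $A$, and a level $\alpha\ge c\epsilon^3w/\sqrt n$. Let $S$ be the set of listed points that lie in $A$, and let $q$ be the probability that no point of $S$ has $F<\min_AF+\alpha$. We show that $q\ge\epsilon/12$ for every scheme. Off $A$, set $U$ equal to a constant so large that, with prior probability at least $1-\epsilon/156$, every point outside $A$ has $F\ge\min_AF+\alpha$. The whole list then fails with probability at least $\epsilon/13$ under the prior, and hence for some fixed $G$.

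{\em Case 1: $\Theta$ contains $M$ points at mutual distance at least $\Delta$.} Let $A$ consist of these points, and take $b,U,k_t$ from Lemma \ref{lem:half}. Put
\[
\alpha=\frac{\sigma\eta\log M}b=\frac{c_0\eta^3w}{192\sqrt n}.
\]
For $t\in A$, we have $F(t)-\min_AF=\frac\sigma b\big(\max_{t'}\log k_{t'}(G)-\log k_t(G)\big)$. So if some point of $S$ has $F<\min_AF+\alpha$, then
\[
\max_{t\in A}\log k_t(G)\le\eta\log M+\log\Big(1+\sum_{t\in S}k_t(G)\Big).
\]
Otherwise the left side is at most $\log M$. Take expectations, apply Jensen's inequality, and condition on the records and the list:
\[
\E\max_{t\in A}\log k_t(G)\le(\eta+q)\log M+\log\Big(1+L\,\E\max_{t\in A}P_\varrho k_t(Y)\Big).
\]
Since $0\le k_t\le M$ and $\E k_t(G)=1$, hypercontractivity with $p=1/\eta$ gives $\|P_\varrho k_t\|_p\le\|k_t\|_{1+\eta}\le M^\eta$. Hence $\E\max_tP_\varrho k_t(Y)\le M^{1/p}M^\eta=M^{2\eta}$. Comparing with Lemma \ref{lem:half}, we obtain
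\[
\big(\tfrac12-4\eta-q\big)\log M\le\log(2\sqrt2\,L)\le\frac{\log M}{2+\epsilon}.
\]
Therefore $q\ge\epsilon/6-4\eta=\epsilon/12$.

{\em Case 2: there are no such $M$ points.} Then fewer than $M$ balls of radius $\Delta$ cover $\Theta$, so one of them, $A=\cB_\Delta(z)$, has $\gamma(A)\ge w$. Put $U=0$ on $A$, and let
\[
Z=\max_{t\in A}\la G,t-z\ra,\qquad Z'=\max_{t\in S\cup\{z\}}\la G,t-z\ra\ge0 .
\]
By the majorizing measure theorem, $m:=\E Z\ge c_0w$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}Z\le\Delta^2\le(m/24)^2$. Hence $Z\ge m/2$ with probability at least $3/4$. Since $S$ is independent of $G'$ and $2\log(L+1)\le\log M$,
\[
\E Z'\le\varrho m+\Delta\sqrt{2\log(L+1)}\le\frac m{48}+\frac m{24}=\frac m{16}.
\]
Hence $Z'\le m/4$ with probability at least $3/4$. It follows that $q\ge1/2$ for $\alpha=\sigma m/4\ge c\epsilon w/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sqrt}]
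The upper bound is Theorem \ref{thm:strat}(a) with $\rho=\epsilon/14$. If a scheme with $L$ points meets the requirement, then Theorem \ref{thm:sqrt} forces $c\epsilon^3\Gamma_M/\sqrt n<\alpha$. Thus $N(\alpha\sqrt n/(c\epsilon^3))\le M\le(4L)^{2+\epsilon}$.
\end{proof}

\subsection{Analysis of the test function}

\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
For $C$ large, $F$ is strongly convex on $\cB_{\ell/8}(0)$, so gradient descent converges to $0$ from this ball. Outside the ball, $F$ is a multiple of $W$. As in the proof of Theorem \ref{thm:lower}(a), each coordinate is then updated by a nondecreasing map, whose fixed points are $\frac\ell2\Z$. A run started outside $Q$ therefore never enters $Q$. In a run started in $Q$, each coordinate moves monotonically toward $0$ until the iterate enters the ball. This proves the first claim.

We have $\Fhat_n=F+\la\bar X,\cdot\ra$, where $\bar X$ is the sample mean. The Chernoff bound $\Pb(\chi^2_d\le t^2d)\le(\sqrt e\,t)^d$ shows that $\|\bar X\|\ge\alpha/\delta$ with the stated probability. Work on this event, and put $u=-\bar X/\|\bar X\|$.

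Call $p\in\ell\Z^d$ a {\em rival} if $p+Q\subseteq\Theta$ and $\la u,p\ra\ge\delta$. For a rival $p$ and $\theta\in Q$, we have $F(\theta+p)\le F(\theta)+\alpha$ and $\la\bar X,p\ra\le-\alpha$. Hence $\Fhat_n(\theta+p)\le\Fhat_n(\theta)$, and so $\pi_\beta(p+Q)\ge\pi_\beta(Q)$ for all $\beta\ge0$.

The cells $p+Q$ have diameter at most $\delta$. So every cell that meets the half-ball
\[
\{2\delta u+v:\ \|v\|\le1-3\delta,\ \la u,v\ra\ge0\}
\]
belongs to a rival. Comparing volumes, there are at least $(1-3\delta)^d/(2\pi_0(Q))$ rivals. Their cells are disjoint, so $\pi_\beta(Q)$ is at most the reciprocal of this number.
\end{proof}

\end{document}
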